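# Recovering Point Extremes from Gridded Data: Identifiability of Statistical Downscaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Downscaling of extremes infers the tail of a process $X$ at point locations from its averages over grid cells, usually through a parametric model or fine-scale training data. We ask what the gridded data determine by themselves when $X$ is in the max-domain of attraction of a Brown–Resnick process. The answer depends on the extreme value index $\xi$. If $\xi\neq0$ and the dimension is at least two, the joint tail of the cell averages at one fixed resolution determines an arbitrary continuous scale function at every point, and a nonparametric increasing variogram at every lag. For isotropic variograms of finite range in the plane, six cells suffice to resolve four of them completely. If $\xi=0$, two processes can produce identically distributed gridded data while their point return levels differ by any prescribed amount. For $\xi\ne0$ we obtain a consistent nonparametric estimator of the return level map that uses neither covariates nor station measurements.

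## 1 Introduction

Many environmental data sets record a process $X$ only through its averages over the cells of a coarse grid, whereas risk has to be assessed at particular sites. Let $q_s(t)$ be the level that $X(s)$ exceeds with probability $1/t$, and let $q(t)$ be the corresponding return level of the average over a reference cell. Under standard assumptions, with extreme value index $\xi\neq0$,

$$q_s(t)/q(t)\longrightarrow A(s),\qquad t\to\infty, \tag{1}$$

for a continuous function $A$. To downscale the extremes of $X$ is to find $A$ and the extremal dependence of $X$, including their behavior inside the cells.

The passage from points to averages is well understood. Coles and Tawn (1996) and Ferreira et al. (2012) related the tail of one spatial integral to the marginal tails. Engelke et al. (2019) derived the joint tail of several aggregates, and Richards et al. (2022) studied aggregates under conditional extremes models.

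Engelke et al. (2019) also proposed to invert this passage. They fit a Brown–Resnick model to gridded data, with a power variogram and margins that are linear in covariates, and use it to draw high-resolution return level maps. Other methods learn the inverse from fine-scale data (e.g., Largeau et al., 2025). To our knowledge, it has not been determined how much of such a map is contained in the gridded data. Geostatistics suggests that little is. Block averages of a Gaussian process involve only block averages of its mean and covariance, so area-to-point prediction needs a model for the smaller scales (Kyriakidis, 2004; Chilès and Delfiner, 2012).

In this paper we show that, for Brown–Resnick limits, this conclusion is right when $\xi=0$ and wrong for every other $\xi$. If $\xi\neq0$ and the dimension is at least two, the joint tail of the cell averages determines $\xi$, the function $A$ and the variogram. Nothing beyond continuity is assumed about $A$, and both the radial profile and the anisotropy of the variogram are nonparametric. The grid is never refined. The variogram and the shape of $A$ remain identifiable when the dependence structure contains a further unknown non-Gaussian factor.

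The reason is that one cell average can far exceed the others only through a sharp peak. The neighboring averages reveal the position of the peak within its cell, and the frequency of peaks at a position $s$ reveals $A(s)$. The single-peak picture is known for exponential integrals of smooth stationary Gaussian fields (Liu and Xu, 2014). Gaining resolution from randomly placed signals is also familiar in microscopy (Betzig et al., 2006) and in multi-reference alignment (Bendory et al., 2022). Three further difficulties arise here. The field may be rough, the tail of the data carries information essentially only on ratios of averages, and the variogram needed to convert these ratios into positions is itself unknown.

In the second part of the paper we use identifiability to construct a consistent estimator of $A$ and of the variogram, and we discuss what the results mean for downscaling in practice.

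## 2 Identifiability results for extremes of aggregated data

### 2.1 Background on extremes

Let $\{X(s):s\in\mathbb R^d\}$ be a sample-continuous process with independent copies $X_1,X_2,\dots$. The grid consists of the cells $S_j=j+S$, $j\in\mathbb Z^d$, where $S=[0,1]^d$. The data are the averages $\ell_j(X)=\int_{S_j}X(s)\,\mathrm ds$. We write $|\cdot|$ for the maximum norm and $\|\cdot\|_2$ for the Euclidean norm.

Let $Z(s)=\max_iU_iW_i(s)$, where the $U_i$ form a Poisson process on $(0,\infty)$ with intensity $u^{-2}\mathrm du$ and the $W_i$ are independent copies of a spectral function $W$. The Brown–Resnick process (Brown and Resnick, 1977; Kabluchko et al., 2009) corresponds to

$$W(s)=\exp[G(s)-\mathrm{var}\{G(s)\}/2]. \tag{2}$$

Here $G$ is a centered, sample-continuous Gaussian process with variogram $\gamma(s-t)=\mathrm{var}\{G(s)-G(t)\}$. Only $\gamma$ matters for the law of $Z$, and we take $G(0)=0$ except in Appendix C.

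For $\xi\neq0$ we assume that $\xi X\geq0$ and that, for some $a(t)>0$ and some continuous $A:\mathbb R^d\to(0,\infty)$,

$$\max_{i\le n}X_i/a(n)\longrightarrow \mathrm{sgn}(\xi)\,AZ^\xi \tag{3}$$

in distribution in $C(K)$ for every compact $K$. We call $(\xi,A,\gamma)$ a model. For a cube $D$ put

$$T(D)=\int_DA(s)W(s)^\xi\,\mathrm ds,\qquad T_j=T(S_j).$$

By Jensen's inequality, $T(D)$ has finite moments of all real orders. Theorem 2 of Engelke et al. (2019) states that, for finite $J\subset\mathbb Z^d$ and $x\in(0,\infty)^J$,

$$\lim_{t\to\infty}t\,\mathrm{pr}\{\exists j\in J:\ell_j(X)>\mathrm{sgn}(\xi)a(t)x_j\}=V_J(x):=E\Big\{\max_{j\in J}(T_j/x_j)^{1/\xi}\Big\}. \tag{4}$$

A constant can be moved between $a$ and $A$, so we may normalize the model by $V_{\{0\}}(1)=1$. The return level of $\ell_0(X)$ then satisfies $q(t)\sim\mathrm{sgn}(\xi)a(t)$. Consequently (1) holds, and the functions $V_J$ depend only on the law of the gridded data. The question is whether they determine the model.

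We call a variogram *admissible* if it satisfies the following two conditions.

**(C1)** $\gamma(h)=g(\|h\|)$, where $g$ is strictly increasing and $\|\cdot\|$ is a norm that is continuously differentiable away from the origin.

**(C2)** $\gamma(z+s+t)-\gamma(z+s)-\gamma(z+t)+\gamma(z)\to0$ as $|z|\to\infty$, uniformly for $s,t$ in compact sets.

Both $g$ and the norm are unknown. Condition (C2) says that distant increments of $G$ are asymptotically uncorrelated.

*Example 1.* Let $\Omega$ be an invertible matrix. The power variogram $\|\Omega h\|_2^\alpha$, $0<\alpha<2$, is admissible, since its Hessian vanishes at infinity. So is every bounded variogram satisfying (C1), since it has a limit at infinity. This covers the exponential, Gaussian, Matérn and Cauchy families with any geometric anisotropy.

### 2.2 The Fréchet and Weibull cases

Our main result is the following. The proofs for this section are in Appendix B.

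**Theorem 1.** *Let $(\xi,A,\gamma)$ and $(\tilde\xi,\tilde A,\tilde\gamma)$ be two models with nonzero extreme value indices and admissible variograms. If $d=1$, assume in addition that $A$ and $\tilde A$ are constant. If $V_J=\tilde V_J$ for every finite $J\subset\mathbb Z^d$, then*

$$\xi=\tilde\xi,\qquad A(s)=\tilde A(s),\qquad\gamma(h)=\tilde\gamma(h),\qquad s,h\in\mathbb R^d.$$

Thus the gridded data determine the whole limit in (3). They determine asymptotically the return levels at every point, and they determine the limiting laws used for conditional and unconditional simulation at any resolution. For $d=1$ the theorem concerns temporal aggregation: in a stationary model, daily totals determine the tails of the totals over all shorter durations.

Theorem 1 uses arbitrarily many cells. If the variogram reaches a sill, a fixed number is enough.

**Theorem 2.** *Let $d=2$. Consider models with $\xi\neq0$ and $\gamma(h)=g(\|h\|_2)$, where $g$ is nondecreasing, strictly increasing on $[0,\sqrt2]$ and constant on $[r_0,\infty)$. Fix $z\in\mathbb Z^2$ with $\|z\|_2\geq r_0+3$. Let $J$ index the four cells in $[-1,1]^2$ and the two cells $S_z$ and $-S_z$. Then $V_J$ determines $\xi$, the function $A$ on $[-1,1]^2$, and $g$ on $[0,\sqrt2]$.*

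*Example 2.* Theorem 2 applies to a spherical variogram whose range exceeds the diagonal of a cell. One six-dimensional distribution then encodes an arbitrary positive continuous function of two variables.

The spectral function need not be exactly log-Gaussian. Suppose that

$$W(s)=M(s)\exp\{G(s)-\gamma(s)/2\}, \tag{5}$$

where $M$ is a stationary, sample-continuous process with mean one that is independent of $G$. We assume that $M$ takes values in a compact subset of $(0,\infty)$, and that its restrictions to sets more than some fixed distance apart are independent. Its law is otherwise arbitrary.

**Theorem 3.** *Let $d\geq2$, and let the two models in Theorem 1 have spectral functions of the form (5), with possibly different factors $M$ and $\tilde M$. If $V_J=\tilde V_J$ for every finite $J$, then $\xi=\tilde\xi$, $\gamma=\tilde\gamma$, and $A/\tilde A$ is constant.*

### 2.3 The Gumbel case

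For $\xi=0$, consider the simplest counterpart of (3),

$$\max_{i\le n}X_i-\log n\longrightarrow B+\log Z, \tag{6}$$

with a continuous location function $B$. Then $q_s(t)=B(s)+\log t+o(1)$.

Adding to $X$ a deterministic function with zero cell averages changes $B$ and leaves the data unchanged. So, whatever the variogram, the shape of the return level map is not identifiable. The next result, proved in Appendix C, shows that its level cannot be found even when its shape is known. The mechanism is the classical aliasing of Gaussian block averages.

**Theorem 4.** *Let $B$ be continuous, let $\gamma(h)=\|\Omega h\|_2^\alpha$ with $0<\alpha<2$, and let $c>0$ and $\beta\in(0,1)$. There are an admissible variogram $\tilde\gamma$ and processes $X,\tilde X$ such that*

1. *$X$ satisfies (6) with $(B,\gamma)$, and $\tilde X$ satisfies (6) with $(B+c,\tilde\gamma)$;*
2. *$\tilde\gamma(h)=\gamma(h)+4c$ for $|h|\geq\beta$;*
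3. *$\{\ell_j(X)\}_{j\in\mathbb Z^d}$ and $\{\ell_j(\tilde X)\}_{j\in\mathbb Z^d}$ have the same law.*

### 2.4 Locating a peak inside a cell

Theorems 1–3 rest on a limit theorem that shows where the sub-grid information is stored. Let $\xi\neq0$.

The function $V_J$ determines $E\{f(T_j:j\in J)\}$ for every measurable $f\geq0$ that is homogeneous of degree $1/\xi$. Indeed, it determines the exponent measure $\Lambda$, which is the image of $u^{-2}\mathrm du\otimes\mathrm{pr}$ under $(uT_j^{1/\xi})_{j\in J}$. The expectation equals $\Lambda\{y:f(y^\xi)>1\}$.

Fix a finite set $J$ and a cell $o\in J$. For $p\in\mathbb N$ and $z\in\mathbb Z^d$, put

$$Y_p=\{p^{-1}\log(T_o/T_j)\}_{j\in J},\qquad R_z=\{T(S_z)T(-S_z)\}^{1/2},$$

and define a probability measure on $\mathbb R^J$ by

$$Q_{p,z}(\cdot)=\frac{E\big[T_o^pR_z^{1/\xi-p}1\{Y_p\in\cdot\}\big]}{E\big(T_o^pR_z^{1/\xi-p}\big)}.$$

Both integrands are homogeneous of degree $1/\xi$. Hence $Q_{p,z}$ is determined by the joint tail of the cells in $J$ and the two cells $\pm S_z$. It favors events in which cell $o$ is large compared with these two remote cells. Finally, put

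$$v=\xi^2\gamma/2,\qquad m_j(x)=\min_{t\in S_j}v(x-t),\qquad m(x)=\{m_j(x)\}_{j\in J}.$$

**Theorem 5.** *Let $\xi\neq0$ and let $W$ be of the form (5), where $\gamma$ satisfies (C2) and $\gamma(h)>0$ for $h\neq0$. If $|z_p|\to\infty$ fast enough, then for every $y\in\mathbb R^J$,*

$$\lim_{r\downarrow0}\limsup_{p\to\infty}Q_{p,z_p}(\{y':|y'-y|<r\})^{1/p}=\frac{\max\{A(x):x\in S_o,\ m(x)=y\}}{\max_{x\in S_o}A(x)}, \tag{7}$$

*where the maximum of the empty set is zero.*

The proof and the precise condition on $z_p$ are in Appendix A. The vector $m(x)$ is the trace that a peak at $x$ leaves on the grid. The set on which (7) is positive will give the variogram, and the values on that set will give $A$.

## 3 Statistical Inference

### 3.1 Setting

Let $\Theta$ be a set of normalized models $\vartheta=(\xi,A,\gamma)$ satisfying the conditions of Theorem 1. We assume that $\Theta$ is compact for convergence of $\xi$ and locally uniform convergence of $A$ and $\gamma$.

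*Example 3.* For $d\geq2$ and a constant $C>1$, take all normalized models in which $1/C\le|\xi|\le C$, the function $\log A$ is $C$-Lipschitz, and $\gamma(h)=\int\|h\|_2^\alpha\,\pi(\mathrm d\alpha)$. Here $\pi$ is any measure on a fixed compact subinterval of $(0,2)$ with mass in $[1/C,C]$.

Suppose that $X$ satisfies (3) with $\vartheta_0\in\Theta$. We observe $\ell_j(X_i)$ for $i=1,\dots,n$ and $j\in I_n$. The finite sets $I_n\ni0$ increase to $\mathbb Z^d$ at an arbitrary speed, and the cell size stays fixed.

### 3.2 Minimum distance fit based on the joint tail

Let $k=k_n\to\infty$ with $k/n\to0$. Let $\hat q$ be the $k$th largest of the $\ell_0(X_i)$, and set

$$\hat V_J(x)=k^{-1}\#\{i\le n:\ell_j(X_i)>x_j\hat q\text{ for some }j\in J\}.$$

Enumerate as $(J_l,x_l)$, $l\geq1$, all pairs of a finite set and a positive rational vector indexed by it. Let $\hat\vartheta=(\hat\xi,\hat A,\hat\gamma)$ be a measurable minimizer over $\Theta$ of

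$$D_n(\vartheta)=\sum_{l:J_l\subset I_n}2^{-l}\min\big\{1,|\hat V_{J_l}(x_l)-V^\vartheta_{J_l}(x_l)|\big\}.$$

**Theorem 6.** *As $n\to\infty$, $\hat\vartheta\to\vartheta_0$ in probability. In particular, $\hat q\hat A(s)/q_s(n/k)\to1$ in probability for every $s\in\mathbb R^d$.*

The proof is in Appendix D.

## 4 Application: what downscaling can recover

The temperature model of Engelke et al. (2019) has $\xi=0$, a constant scale and an anisotropic power variogram, so Theorem 4 applies to it. Another model gives the same law for the gridded data, with the same covariate effects and with point return levels that are higher by any chosen amount. This does not make the fitted maps wrong. It shows that their level rests on the assumed form of the variogram at sub-grid lags, which no diagnostic based on the grid can confirm.

For heavy-tailed variables, such as rainfall is often taken to be, the situation is different. Within the admissible class, a wrong covariate model or a wrong small-scale variogram always changes the joint tail of the grid.

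These results have three limitations. First, Theorem 6 gives no rate. The events in (7) are very rare, so we expect fine details of $A$ to need very large samples. Second, we do not know whether a fixed finite grid suffices for variograms of infinite range. Third, we have not treated non-constant $A$ in dimension one.

## References

Bendory, T., Jaffe, A., Leeb, W., Sharon, N. and Singer, A. (2022). Super-resolution multi-reference alignment. *Inf. Inference* 11, 533–555.

Betzig, E. et al. (2006). Imaging intracellular fluorescent proteins at nanometer resolution. *Science* 313, 1642–1645.

Brown, B. M. and Resnick, S. I. (1977). Extreme values of independent stochastic processes. *J. Appl. Probab.* 14, 732–739.

Chilès, J.-P. and Delfiner, P. (2012). *Geostatistics: Modeling Spatial Uncertainty*, 2nd ed. Wiley.

Coles, S. G. and Tawn, J. A. (1996). Modelling extremes of the areal rainfall process. *J. R. Statist. Soc. B* 58, 329–347.

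de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

Dieker, A. B. and Mikosch, T. (2015). Exact simulation of Brown–Resnick random fields at a finite number of locations. *Extremes* 18, 301–314.

Engelke, S., de Fondeville, R. and Oesting, M. (2019). Extremal behaviour of aggregated data with an application to downscaling. *Biometrika* 106, 127–144. Numbering follows arXiv:1712.09816.

Ferreira, A., de Haan, L. and Zhou, C. (2012). Exceedance probability of the integral of a stochastic process. *J. Multivariate Anal.* 105, 241–257.

Kabluchko, Z., Schlather, M. and de Haan, L. (2009). Stationary max-stable fields associated to negative definite functions. *Ann. Probab.* 37, 2042–2065.

Kyriakidis, P. C. (2004). A geostatistical framework for area-to-point spatial interpolation. *Geogr. Anal.* 36, 259–289.

Largeau, L., Koch, E., Leutwyler, D., Mariethoz, G., Chavez-Demoulin, V. and Beucler, T. (2025). Investigating the robustness of extreme precipitation super-resolution across climates. arXiv:2507.09166.

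Liu, J. and Xu, G. (2014). On the conditional distributions and the efficient simulations of exponential integrals of Gaussian random fields. *Ann. Appl. Probab.* 24, 1691–1738.

Richards, J., Tawn, J. A. and Brown, S. (2022). Modelling extremes of spatial aggregates of precipitation using conditional methods. *Ann. Appl. Statist.* 16, 2693–2713.

## Appendix A. Proof of Theorem 5

### A.1 The effect of the remote cells

Let $K$ be a closed cube centered at the origin that contains $[-1,1]^d$ and all $S_j$, $j\in J$. Put

$$\varepsilon(z)=\sup_{s,t\in K}|v(z+s+t)-v(z+s)-v(z+t)+v(z)|=\varepsilon(-z).$$

The proof uses only the following two properties of the sequence $z_p$:

$$p^2\varepsilon(z_p)\to0,\qquad M|_K\text{ is independent of }M|_{S_{z_p}\cup(-S_{z_p})}. \tag{8}$$

By (C2), they hold if $|z_p|$ grows fast enough.

Write $z=z_p$ and $c=p-1/\xi$. Let $\mathrm{pr}_p$ be the probability measure with density proportional to $R_z^{-c}$, and let $E_p$ be its expectation. Then

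$$Q_{p,z}(\cdot)=E_p[T_o^p1\{Y_p\in\cdot\}]/E_p(T_o^p).$$

Put $L=\xi(G-\gamma/2)$, so that $W^\xi=M^\xi e^L$ and $L(0)=0$. For a finitely supported signed measure $\mu$, write $\|\mu\|$ for its total variation, $\langle\mu,f\rangle=\int f\,\mathrm d\mu$, and

$$\mathcal E(\mu)=\tfrac12\iint v(s-t)\,\mu(\mathrm ds)\mu(\mathrm dt).$$

**Lemma 1.** *As $p\to\infty$,*

$$E_p\{\Phi(M|_K)e^{\langle\mu,L\rangle}\}=\{1+o(1)\}\,E\{\Phi(M|_K)\}\,e^{-\mathcal E(\mu)},$$

*uniformly over bounded measurable $\Phi\geq0$ and over $\mu$ supported in $K$ with total mass $p$ and $\|\mu\|\le3p$.*

*Proof.* Let $\nu$ be finitely supported with total mass $1/\xi$. Let $F\geq0$ be a functional that is unchanged when a constant is added to its argument. The Gaussian change of measure (cf. Dieker and Mikosch, 2015) gives

$$E\{e^{\langle\nu,L\rangle}F(L)\}=e^{-\mathcal E(\nu)}E\{F(\xi G-v*\nu)\}. \tag{9}$$

Indeed, $\mathrm{cov}\{L(s),L(t)\}=v(s)+v(t)-v(s-t)$ and $E\{L(s)\}=-v(s)/\xi$. Hence $E(e^{\langle\nu,L\rangle})=e^{-\mathcal E(\nu)}$, and the tilted mean of $L$ is $-v*\nu$ up to a constant.

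Condition on $M$, and take $\nu=\mu-c(\delta_z+\delta_{-z})/2$ and

$$F(f)=\prod_{\pm}\Big\{\int_{\pm S_z}A(t)M(t)^\xi e^{f(t)-f(\pm z)}\,\mathrm dt\Big\}^{-c/2}.$$

Then $e^{\langle\nu,L\rangle}F(L)=e^{\langle\mu,L\rangle}R_z^{-c}$. Let $\nu_0$ be the measure obtained in this way from $\mu=p\delta_0$, for which the last expression equals $R_z^{-c}$. We compare (9) for $\nu$ and $\nu_0$.

First,

$$\mathcal E(\nu)-\mathcal E(\nu_0)-\mathcal E(\mu)=-\frac c2\int\{v(z+s)+v(z-s)-2v(z)\}\,\mu(\mathrm ds),$$

which is at most $|c|\|\mu\|\varepsilon(z)/2$ in absolute value.

Second, the function $h=v*(\nu-\nu_0)$ equals $h(t)=\int\{v(t-s)-v(t)\}\mu(\mathrm ds)$. So $|h(t)-h(\pm z)|\le\|\mu\|\varepsilon(z)$ for $t\in\pm S_z$. It follows that, for every continuous $f$,

$$|\log F(f-h)-\log F(f)|\le|c|\|\mu\|\varepsilon(z).$$

Both bounds are deterministic and tend to zero by (8). Therefore

$$E(e^{\langle\mu,L\rangle}R_z^{-c}\mid M)=\{1+o(1)\}e^{-\mathcal E(\mu)}E(R_z^{-c}\mid M).$$

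The last factor is independent of $M|_K$ by (8). Multiply by $\Phi(M|_K)$ and take expectations. ∎

For $\mathbf s=(s_1,\dots,s_p)$, put $\mu_{\mathbf s}=\sum_i\delta_{s_i}$ and

$$w_p(\mathbf s)=E\Big\{\prod_iM(s_i)^\xi\Big\}\exp\Big\{-\sum_{i<l}v(s_i-s_l)\Big\}.$$

This function is unchanged when all the $s_i$ are translated together. By Lemma 1 and Fubini's theorem, uniformly over cubes $D_1,\dots,D_p\subset K$,

$$E_p\Big\{\prod_iT(D_i)\Big\}=\{1+o(1)\}\int_{D_1\times\dots\times D_p}w_p(\mathbf s)\prod_iA(s_i)\,\mathrm d\mathbf s. \tag{10}$$

For every fixed cube $D$,

$$\int_{D^p}w_p(\mathbf s)\,\mathrm d\mathbf s\geq e^{-o(p^2)}. \tag{11}$$

To see this, restrict the integral to a subcube on which $v(s-t)\le\delta$. This gives the lower bound $e^{-O(p)-\delta p^2}$, and $\delta>0$ is arbitrary.

### A.2 The trace of one peak

Let $\mathrm{pr}_{p,\mathbf s}$ have density proportional to $\prod_iW(s_i)^\xi$ with respect to $\mathrm{pr}_p$. By Fubini's theorem, weighting $\mathrm{pr}_p$ by $T(D)^p$ gives a mixture of the measures $\mathrm{pr}_{p,\mathbf s}$, $\mathbf s\in D^p$.

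**Lemma 2.** *For every $r>0$ there are $\eta,b>0$ such that, for all large $p$,*

$$\mathrm{pr}_{p,\mathbf s}\{|Y_p-m(x)|\geq r\}\le e^{-bp^2}$$

*whenever $x\in S_o$, $\mathbf s\in S_o^p$ and $\max_i|s_i-x|\le\eta$.*

*Proof.* Put $u=v*\mu_{\mathbf s}$, $H=L+u-u(0)$ and $\bar v=\max_Kv$. For $t\in K$ and $|\lambda|\le p$,

$$\mathcal E\{\mu_{\mathbf s}+\lambda(\delta_t-\delta_0)\}=\mathcal E(\mu_{\mathbf s})+\lambda\{u(t)-u(0)\}-\lambda^2v(t).$$

So Lemma 1 gives $E_{p,\mathbf s}\{e^{\lambda H(t)}\}\le2e^{\lambda^2\bar v}$ for large $p$.

Let $\pi_j$ be the probability measure on $S_j$ with density proportional to $e^{-u}$, and put $N_j=\int e^H\mathrm d\pi_j$. Jensen's inequality gives $E_{p,\mathbf s}(N_j^\lambda)\le2e^{\lambda^2\bar v}$ for $1\le|\lambda|\le p$. Markov's inequality with $\lambda=\pm\tau p$, $0<\tau\le1$, yields

$$\mathrm{pr}_{p,\mathbf s}(|\log N_j|>pr/8)\le4\exp\{-p^2(\tau r/8-\tau^2\bar v)\}.$$

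Fix $\tau$ so small that $\tau r/8>\tau^2\bar v$.

Since $AM^\xi$ lies between two positive constants on $K$,

$$\log T_j=u(0)+\log\int_{S_j}e^{-u(t)}\mathrm dt+\log N_j+O(1).$$

Choose $\eta$ so small that $|u(t)-pv(t-x)|\le pr/8$ on $K$. By uniform continuity,

$$p^{-1}\log\int_{S_j}e^{-pv(t-x)}\mathrm dt\to-m_j(x)$$

uniformly in $x\in S_o$. Also $m_o(x)=0$. Hence $|Y_p-m(x)|\le r/2+o(1)$ whenever $|\log N_j|\le pr/8$ for all $j\in J$. A union bound over $J$ completes the proof. ∎

### A.3 The frequency of peaks

Fix $r,\delta>0$ and take $\eta$ from Lemma 2. Choose an integer $N\geq3$ such that $3/N\le\eta$ and $\log A$ oscillates by at most $\delta$ on every translate of $[0,3/N]^d$ contained in $S_o$. Call these translates *windows*.

The number $\kappa_p=\int_{D^p}w_p$ is the same for all windows $D$. By (10) and Lemma 2, for large $p$, every window $D$ and every $x\in D$,

$$\tfrac12\kappa_p\{A(x)e^{-\delta}\}^p\le E_p\{T(D)^p\}\le2\kappa_p\{A(x)e^{\delta}\}^p, \tag{12}$$

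$$E_p\big[T(D)^p1\{|Y_p-m(x)|\geq r\}\big]\le e^{-bp^2}E_p\{T(D)^p\}. \tag{13}$$

Clearly $T_o\geq T(D)$. For a bound in the other direction, divide $S_o$ into $N^d$ closed cubes $C$ of side $1/N$. For each $C$, choose a window $D_C$ containing $C$ and all the small cubes that touch it.

Let $C$ maximize $T(C)$. Then either $T(D_C)\geq e^{-\delta}T_o$, or some small cube $C'$ disjoint from $C$ satisfies

$$T(C)\geq T(C')\geq(1-e^{-\delta})N^{-d}T_o.$$

In both cases,

$$T_o^p\le e^{\delta p}\sum_CT(D_C)^p+\Big(\frac{N^d}{1-e^{-\delta}}\Big)^p\sum_{C\cap C'=\emptyset}T(C)^{\lceil p/2\rceil}T(C')^{\lfloor p/2\rfloor}. \tag{14}$$

Apply (10) to a term of the second sum. The exponent in $w_p$ then satisfies

$$\sum_{i<l}v(s_i-s_l)\geq\lceil p/2\rceil\lfloor p/2\rfloor\min_{1/N\le|h|\le1}v(h),$$

and this minimum is positive. By (11), the second part of (14) therefore has $E_p$-expectation at most $\kappa_pe^{-b'p^2}$, for some $b'>0$ and all large $p$.

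Put $\bar A=\max_{S_o}A$ and $A_r=\max\{A(x):x\in S_o,\ |m(x)-y|\le r\}$. By (12) and (14), all limit points of $\{E_p(T_o^p)/\kappa_p\}^{1/p}$ lie in $[\bar Ae^{-\delta},\bar Ae^{2\delta}]$. We claim that all limit points of

$$\big(E_p[T_o^p1\{|Y_p-y|<r\}]/\kappa_p\big)^{1/p}$$

lie in $[A_0e^{-\delta},A_{2r}e^{2\delta}]$.

For the lower bound, take any $x\in S_o$ with $m(x)=y$, and apply (12) and (13) to a window containing $x$. For the upper bound, use (14) and pick a point $x_C\in D_C$ for each $C$. If $|m(x_C)-y|\le2r$, then (12) gives the required bound for that term. Otherwise $|Y_p-y|<r$ implies $|Y_p-m(x_C)|\geq r$, and (13) shows that the term is negligible. This proves the claim.

Dividing and letting $\delta\downarrow0$, we find that the upper limit in (7) lies between $A_0/\bar A$ and $A_{2r}/\bar A$. By compactness, $A_{2r}\to A_0$ as $r\downarrow0$. ∎

## Appendix B. Proofs of Theorems 1–3

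In each theorem $\xi=\tilde\xi$, because $V_{\{0\}}$ is homogeneous of degree $-1/\xi$. For a given $J$ and $o$, we choose $z_p$ satisfying (8) for both models. The two models then have the same measures $Q_{p,z_p}$, and hence the same right-hand side in (7).

### B.1 Theorems 1 and 3 in dimension $d\geq2$

*Step 1: matching positions.* Take $o=0$. The set on which (7) is positive is $m(S)$, so $m(S)=\tilde m(S)$ for every finite $J\ni0$. For $x\in S$, the sets

$$\{x'\in S:\tilde m_j(x')=m_j(x)\text{ for all }j\in J\}$$

are therefore nonempty. They are compact and decrease with $J$, so there is a point $\phi(x)\in S$ with

$$m_j(x)=\tilde m_j\{\phi(x)\},\qquad j\in\mathbb Z^d. \tag{15}$$

The cells with $j_i=-1$ fill the slab $-1\le t_i\le0$. With $\tau_i=\min\{\|h\|:h_i=1\}>0$, condition (C1) gives

$$\min_{j:j_i=-1}m_j(x)=\psi_i(x_i):=\xi^2g(\tau_ix_i)/2,\qquad x\in S. \tag{16}$$

The minimum is attained at a cell within distance $\tau_i$ of $S$, so only finitely many cells are needed in (16).

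The functions $\psi_i$ and $\tilde\psi_i$ are continuous and strictly increasing. By (15), the $i$th coordinate of $\phi(x)$ is $\phi_i(x_i)$, where $\phi_i=\tilde\psi_i^{-1}\circ\psi_i$. Exchanging the two models shows that $\phi_i$ is an increasing homeomorphism of $[0,1]$.

Extend $\phi$ to $\mathbb R^d$ by $\phi(x+j)=\phi(x)+j$. Then $\phi$ fixes $\mathbb Z^d$, the difference $\phi(h)-h$ is bounded, and $\phi(h+S)=\phi(h)+S$ for all $h$. Since $m_j(x)=m_0(x-j)$, equation (15) says that $m_0=\tilde m_0\circ\phi$ on $\mathbb R^d$.

*Step 2: from cells to points.* We claim that

$$v(h)=\max_{x\in h+S}m_0(x).$$

The value $m_0(x)$ is the minimum of $v$ on the cube $x-S$. For $x\in h+S$ this cube contains $h$, so $m_0(x)\le v(h)$. Conversely, by convexity there is a closed half-space with $h$ on its boundary on which $\|\cdot\|\geq\|h\|$. One of the $2^d$ translates of $S$ with vertex $h$ lies in this half-space, and the minimum of $v$ on it is $v(h)$. This proves the claim.

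The same identity holds for $\tilde v$. Step 1 now gives

$$v=\tilde v\circ\phi. \tag{17}$$

*Step 3: $\phi$ is the identity.* Let $\|\cdot\|_\sim$ be the norm of the second model. By (17), $\|\phi(h)\|_\sim=F(\|h\|)$, where $F=\tilde g^{-1}\circ g$ is increasing.

Since $\phi(h)-h$ is bounded, $F(r)/r\to\|h\|_\sim/\|h\|$ as $r\to\infty$, for every $h\neq0$. So the two norms are proportional, and after rescaling the argument of $\tilde g$ we may take them equal. Then $F(r)=r$ whenever $r$ is the norm of a lattice point.

The gaps between these lattice norms tend to zero. To see this, let $e_1,e_2$ be the first two coordinate vectors and put $\delta=\min_{b\in\mathbb R}\|e_1+be_2\|>0$. For large $r$, let $a=\lfloor(r-\|e_2\|)/\delta\rfloor$. There is an integer $b$ with $\|ae_1+be_2\|\le r$. Take the largest one and put $j=ae_1+be_2$, so that

$$\|j\|\le r<\|j+e_2\|.$$

As $r\to\infty$ we have $\|j/a\|\to\delta$. Every limit point of $j/a$ therefore minimizes the norm on the line $e_1+\mathbb Re_2$, and the derivative of the norm in direction $e_2$ vanishes there. The gradient $\nabla(\cdot)$ of the norm is continuous and homogeneous of degree zero. By the mean value theorem, $\|j+e_2\|-\|j\|\to0$.

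Since $F$ is increasing, it follows that $F(r)-r\to0$. Now fix $x$ and put $e=\phi(x)-x$. For $j\in\mathbb Z^d\setminus\{0\}$ and integers $k\to\infty$,

$$0=\lim_k\{F(\|kj+x\|)-\|kj+x\|\}=\lim_k(\|kj+x+e\|-\|kj+x\|)=\nabla(j)^\top e.$$

Rational directions are dense, so $\nabla(h)^\top e=0$ for all $h\neq0$. If $e\neq0$, the choice $h=e$ gives $\|e\|=0$, a contradiction. Hence $\phi$ is the identity, and $\gamma=\tilde\gamma$ by (17).

*Step 4: the scale function.* Let $o$ be any cell. By (16) and translation, there is a finite $J\ni o$ for which $m=\tilde m$ is injective on $S_o$. Taking $y=m(x)$ in (7) shows that $A/\tilde A$ is constant on $S_o$. Adjacent cells share boundary points, so $\tilde A=cA$ on $\mathbb R^d$ for one constant $c$. This proves Theorem 3.

If $M=\tilde M=1$, then $\tilde V_{\{0\}}=c^{1/\xi}V_{\{0\}}$, and so $c=1$. This proves Theorem 1 for $d\geq2$. ∎

### B.2 Theorem 1 in dimension $d=1$

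Here $M=1$ and $A$ is constant. Take $o=0$. Let $\sigma=(\sigma_1,\dots,\sigma_p)$ have density proportional to $e^{-\mathcal E(\mu_{\mathbf s})}$ on $S^p$. By Lemma 1, $Q_{p,z_p}$ differs by $o(1)$ in total variation from the law of $Y_p$ under the mixture $\mathrm{pr}_{p,\sigma}$.

We first show that the points $\sigma_i$ form one small cluster. Fix $\eta\in(0,1/2)$, and put $b=v(\eta)$ and $\delta=b/32$. By (11),

$$\sum_{2\le i<l}v(\sigma_i-\sigma_l)\le\delta p^2$$

with probability at least $1-e^{-\delta p^2/2}$ for large $p$. Condition on values $\sigma_2,\dots,\sigma_p$ satisfying this inequality. Then $\sigma_1$ has density proportional to $e^{-u}$, where $u(t)=\sum_{i\geq2}v(t-\sigma_i)$.

Some $l\geq2$ has $u(\sigma_l)\le3\delta p$. By uniform continuity of $v$, it follows that $u\le4\delta p$ on a subinterval of $S$ whose length does not depend on $p$. So the conditional probability that $u(\sigma_1)\geq bp/4$ is $O(e^{-bp/8})$. By symmetry and a union bound, with probability tending to one,

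$$\sum_iv(\sigma_l-\sigma_i)<bp/4\quad\text{for every }l.$$

Every variogram satisfies $v(\sigma_l-\sigma_{l'})\le2v(\sigma_l-\sigma_i)+2v(\sigma_{l'}-\sigma_i)$. Summing over $i$ gives $v(\sigma_l-\sigma_{l'})<b$, that is, $|\sigma_l-\sigma_{l'}|<\eta$ for all $l,l'$.

Given the differences $\sigma_i-\sigma_1$, the point $\sigma_1$ is uniform on the positions that keep all points in $S$. On the event just described, these positions form an interval containing $[\eta,1-\eta]$. Since $\eta$ is arbitrary, $\sigma_1$ converges in distribution to a uniform variable $U$ on $S$. By Lemma 2, $Q_{p,z_p}$ converges weakly to the law of $m(U)$.

For an integer $k\geq0$ we have $m_{-k-1}(U)=v(k+U)$, whose quantile function is $x\mapsto v(k+x)$. Hence $v=\tilde v$. Finally, $V_{\{0\}}$ determines the constant $A$. ∎

### B.3 Theorem 2

Apply the argument of Appendix A to the four cells in $K=[-1,1]^2$. Here $M=1$ and $\varepsilon(z)=0$, so (8) holds with $z_p=z$ for all $p$. Thus the six cells determine the right-hand side of (7), for each of the four choices of $o$.

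Put $u=\xi^2g/2$ and take $o=0$. The three nontrivial coordinates of $m(x)$ are

$$u(x_1),\qquad u(x_2),\qquad u(\|x\|_2).$$

If two models have the same set $m(S)$, then $u$ and $\tilde u$ agree at $1$ and at $\sqrt2$. Moreover, $\phi=\tilde u^{-1}\circ u$ satisfies

$$\phi(\|x\|_2)^2=\phi(x_1)^2+\phi(x_2)^2,\qquad x\in S.$$

The continuous function $f(t)=\phi(\sqrt t)^2$ therefore satisfies $f(s+t)=f(s)+f(t)$ for $s,t\in[0,1]$, and $f(1)=1$. So $f(t)=t$ on $[0,2]$, and $g=\tilde g$ on $[0,\sqrt2]$.

On each of the four cells, $m=\tilde m$ is now injective. By (7) and continuity, $\tilde A=cA$ on $[-1,1]^2$. The function $V_{\{0\}}$ involves $g$ only on $[0,\sqrt2]$, and so $c=1$. ∎

## Appendix C. Proof of Theorem 4

We first construct a function whose double averages over cells all vanish. Let $\rho$ be the self-convolution of a smooth, compactly supported, radially nonincreasing function, scaled so that $\rho(0)=1$. Then $\rho$ has these same properties, and its Fourier transform is nonnegative and rapidly decreasing.

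Put $\rho_r(h)=\rho(\Omega h/r)$, where $r$ is always so small that the support lies in $\{|h|<\beta\}$. Substituting $s-t=rh$ gives

$$\int_{S_j}\int_{S_0}\rho_r(s-t)\,\mathrm dt\,\mathrm ds=r^d\int\rho(\Omega h)\prod_{i=1}^d(1-|rh_i-j_i|)_+\,\mathrm dh.$$

As $|rh_i|<1$ on the support, each factor of the product is affine in $r$. The right-hand side is thus $r^d$ times a polynomial in $r$ of degree at most $d$.

Fix distinct radii $r_1,\dots,r_{d+1}$. Let $\lambda_1,\dots,\lambda_{d+1}$ solve the Vandermonde system

$$\sum_i\lambda_ir_i^{d+l}=r^{d+l},\qquad l=0,\dots,d.$$

Then $\lambda_i\to0$ as $r\to0$. For small $r$, the function

$$\kappa=\Big(\rho_r-\sum_i\lambda_i\rho_{r_i}\Big)\Big/\Big(1-\sum_i\lambda_i\Big)$$

satisfies $\int_{S_j}\int_{S_l}\kappa(s-t)\,\mathrm dt\,\mathrm ds=0$ for all $j,l$. Define

$$\tilde\gamma=\gamma+4c(1-\kappa)=\gamma+\frac{4c}{1-\sum_i\lambda_i}\Big\{(1-\rho_r)-\sum_i\lambda_i(1-\rho_{r_i})\Big\}.$$

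This satisfies assertion 2.

To check that $\tilde\gamma$ is admissible, work in the coordinates $\Omega h$. The term $1-\rho_r$ is a radially nondecreasing variogram. The spectral density of $\gamma$ is a positive multiple of $\|\omega\|_2^{-d-\alpha}$, and the spectral density of each $1-\rho_{r_i}$ is at most a constant times this. Likewise, the radial derivative of $1-\rho_{r_i}$ at radius $u$ is $O(u)$ and has bounded support, so it is at most a constant times $\alpha u^{\alpha-1}$.

For small $r$, therefore, $\tilde\gamma$ has a nonnegative spectral density and a positive radial derivative. It is a variogram satisfying (C1), and (C2) follows from assertion 2. Since $\tilde\gamma(h)=O(|h|^\alpha)$, the associated Gaussian process is sample-continuous.

Take centered Gaussian processes $G,\tilde G$ with variograms $\gamma,\tilde\gamma$, and subtract their averages over $S$, so that $\ell_0(G)=\ell_0(\tilde G)=0$. Then

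$$\mathrm{cov}\{\ell_j(G),\ell_l(G)\}=-\tfrac12\iint\gamma(s-t)(1_{S_j}-1_S)(s)(1_{S_l}-1_S)(t)\,\mathrm ds\,\mathrm dt.$$

This is unchanged when $\gamma$ is replaced by $\tilde\gamma$, so $\{\ell_j(G)\}_j$ and $\{\ell_j(\tilde G)\}_j$ have the same law. With $W$ as in (2),

$$\ell_j(\log W)=\ell_j(G)-\tfrac12\mathrm{var}\{\ell_j(G)\}-\tfrac14\int_S\int_S\gamma(s-t)\,\mathrm ds\,\mathrm dt.$$

For $\tilde\gamma$ the last double integral is larger by $4c$. Hence $\{\ell_j(\log\tilde W)+c\}_j$ has the law of $\{\ell_j(\log W)\}_j$.

Let $\zeta$ be an independent standard exponential variable, and put

$$X=B+\zeta+\log W,\qquad\tilde X=B+c+\zeta+\log\tilde W.$$

These processes satisfy assertion 3. The variable $e^\zeta$ is standard Pareto, and $E(\sup_KW)<\infty$ for compact $K$. So the maximum of $n$ independent copies of $e^\zeta W$, divided by $n$, converges to $Z$ in $C(K)$ (de Haan and Ferreira, 2006, Chapter 9). The same holds for $\tilde W$. Taking logarithms gives assertion 1. ∎

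## Appendix D. Proof of Theorem 6

First, $\vartheta\mapsto V_J^\vartheta(x)$ is continuous. Along a convergent sequence of models, the finite-dimensional distributions of $AW^\xi$ converge, and its mixed second moments converge locally uniformly. Riemann sums therefore approximate each $T_j$ in mean square, uniformly along the sequence, so $(T_j)_{j\in J}$ converges in distribution. For $|\lambda|\geq1$, Jensen's inequality gives

$$E(T_j^\lambda)\le\max_{s\in S_j}E[\{A(s)W(s)^\xi\}^\lambda],$$

which is bounded along the sequence. Uniform integrability gives the continuity.

Next, consider the version of $\hat V_J(x)$ with $\hat q$ replaced by $\mathrm{sgn}(\xi)a(n/k)$. By (4) its mean tends to $V_J^{\vartheta_0}(x)$, and its variance is $O(1/k)$. So it converges in probability. The case $J=\{0\}$ shows that $\hat q/\{\mathrm{sgn}(\xi)a(n/k)\}\to1$ in probability. The counts are monotone in $x$ and their limit is continuous in $x$. Hence $\hat V_J(x)\to V_J^{\vartheta_0}(x)$ in probability.

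It follows that $\sup_\Theta|D_n-D|\to0$ in probability, where

$$D(\vartheta)=\sum_{l\geq1}2^{-l}\min\big\{1,|V_{J_l}^{\vartheta_0}(x_l)-V_{J_l}^\vartheta(x_l)|\big\}.$$

The function $D$ is continuous on the compact set $\Theta$, and by Theorem 1 it vanishes only at $\vartheta_0$. It is therefore bounded away from zero outside each neighborhood of $\vartheta_0$, which gives $\hat\vartheta\to\vartheta_0$ in probability. The last assertion of the theorem follows from (1) and $\hat q/q(n/k)\to1$. ∎
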